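# Optimality and Failure of Functional Linear Partial Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partial quantile regression (PQR) builds a basis for the functional linear quantile model by alternating marginal quantile regressions with deflation of the covariate. In this article, we study this iteration itself, with unsmoothed loss and a growing number of components. For Gaussian curves and independent, possibly Cauchy, errors, PQR with the Dodge–Whittaker scaling attains the minimax rates for both estimation and prediction. It adapts to the smoothness of the slope and needs polynomially fewer components than the principal component method. With the SIMPQR scaling, it is consistent for prediction. Outside this model, both versions can fail. We construct regular median regression models in which a few eigenfunctions estimate the slope at a nearly parametric rate, whereas the error of PQR is at least an inverse power of $\log n$, simultaneously for every number of components. Both results come from describing PQR as a perturbed partial least squares procedure for the indicator that the response exceeds its unconditional quantile.

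Keywords: PQR basis; Quantile covariance; Minimax rate; Conjugate gradients; Inconsistency.

## 1 Introduction

Partial least squares (PLS) uses the response to choose the directions onto which a covariate is projected. For functional data, Delaigle and Hall (2012) proved its consistency by describing these directions as a Krylov space. Sharp results for PLS and related conjugate gradient methods rest on the polynomial structure of that space (Nemirovskii, 1986; Hanke, 1995; Babii et al., 2024; Hucker and Reiß, 2024).

Consider instead the model in which the conditional $\tau$-quantile of $Y$ given a curve $Z$ is
$$Q(Z)=a_\tau+\langle Z,\gamma\rangle,\qquad \langle Z,\gamma\rangle=\int_0^1Z(t)\gamma(t)\,dt.\tag{1}$$
Kato (2012) showed that the functional principal component (fPC) basis gives minimax rates. The analogue of PLS is partial quantile regression, introduced by Dodge and Whittaker (2009) and developed for (1), as the SIMPQR algorithm, by Yu et al. (2016). Its attraction is that it appears to match the fPC method with far fewer components.

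Yu et al. (2017) identified the obstacles to proving this: the basis is iterative, the loss is not differentiable, and quantiles are not additive, so there is no Krylov description. They studied a different, smoothed estimator, with the grid and the number of components fixed. Giglio et al. (2016) and Chavez-Lopez and Lee (2025) obtained consistency for related procedures in factor models. We know of no convergence rate for the original iteration in model (1), and of no proof that it can fail.

We provide both. The marginal quantile slopes of PQR approximate the PLS directions for a binary response. Polynomial arguments do not directly tolerate this approximation, so we replace them by an argument that needs only near orthogonality. In a Gaussian location model, the binary response has the right regression coefficient, and PQR is optimal. In general it has a different coefficient, and PQR can fit noise before it finds the signal.

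Section 2 defines the estimator, and Section 3 relates it to PLS. Section 4 states the two main theorems, and Section 5 discusses their scope. The longer proofs are in the Appendix.

## 2 Partial Functional Linear Quantile Regression

We observe independent copies $(Y_i,Z_i)$, $i\le n$, of $(Y,Z)$. Write $P$ for expectation, and $P_n$, $\mathrm{Cov}_n$, $\mathrm{Var}_n$ for sample moments. Let $\Gamma$ and $A$ be the population and sample covariance operators of $Z$. The norm of $L_2[0,1]$ is $\|\cdot\|$. We put $\|v\|_A^2=\langle v,Av\rangle$, and likewise for $\Gamma$. Constants $c,C$ may change between occurrences, as may $L$, which denotes a factor $C(\log n)^C$.

Let $\rho_\tau(u)=u(\tau-1\{u<0\})$. For a scalar covariate $h$, let $\hat\theta(h)$ be the slope of the minimizer of $P_n\rho_\tau(Y-a-\theta h)$, taking the minimizer of least norm in case of ties.

**Algorithm 1** (PQR with scaling $s\in\{1,2\}$)

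1. **Initialization**: Set $Z_0=Z-P_nZ$.
2. **Repeat** for $k=0,1,\dots$:
   - With $\sigma_k^2(t)=\mathrm{Var}_nZ_k(t)$, set $w_k(t)=\{\sigma_k(t)/\sigma_0(t)\}^s\,\hat\theta(Z_k(t))$, or zero if $\sigma_k(t)=0$.
   - Form the score $T_k=\langle Z_k,w_k\rangle$. Stop if it vanishes on the sample.
   - Let $Z_{k+1}(t)$ be the least squares residual of $Z_k(t)$ on $T_k$.
3. **Model**: After $K$ completed steps, put $V_K=\mathrm{span}(w_0,\dots,w_{K-1})$. Minimize $P_n\rho_\tau(Y-a-\langle Z,v\rangle)$ over $a\in\mathbb R$ and $v\in V_K$ to obtain $\hat Q_K=\hat a_K+\langle\cdot,\hat\gamma_K\rangle$.

The factor $\sigma_0$ accounts for the usual initial standardization. The scaling $s=2$ uses the quantile covariance of Dodge and Whittaker, which is slope times variance. The scaling $s=1$ uses that of SIMPQR, which is the slope on a standardized covariate. The prediction error, for a new curve, is $\mathcal E(K)=P\{\hat Q_K(Z)-Q(Z)\}^2$.

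**Choice of the Number of Components** Let $N_K=\max_{0\ne v\in V_K}\|v\|^2/\|v\|_A^2$, with $N_0=0$. Given an independent validation sample $(Y_i',Z_i')_{i\le n}$, let $\hat K$ minimize
$$\frac1n\sum_{i=1}^n\rho_\tau\{Y_i'-\hat Q_K(Z_i')\}+\frac{N_K^{1/\alpha}+K^{1+2/\alpha}}n.\tag{2}$$
Here $\alpha$ is the decay exponent of the eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$ of $\Gamma$. The rule uses no knowledge of $\gamma$ or of the error distribution.

## 3 Partial Quantile Regression as Perturbed Partial Least Squares

**The Supervising Variable** Let $q$ be the unconditional $\tau$-quantile of $Y$, and let $f_0>0$ be the density of $Y$ there. The population criterion for regressing $Y$ on $h$ is convex, with gradient $(0,-\mathrm{Cov}(1\{Y>q\},h))$ at $(q,0)$. Hence the marginal slope, when unique, has the sign of this covariance, which is the quantile covariance of Li et al. (2015). This suggests comparing PQR with PLS for the response
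$$U=(\tau-1\{Y\le\hat q\})/f_0,$$
where $\hat q$ is the sample quantile. Let $U^\circ$ be the same variable with $q$ in place of $\hat q$. Regressing $U^\circ$ on $Z$ is the unconditional quantile regression of Firpo et al. (2009).

Let $b_k\in V_k$ be the least squares coefficient of $U$ on the first $k$ scores, and put $g_k=\mathrm{Cov}_n(U,Z)-Ab_k$. Then
$$g_k\perp V_k,\qquad g_k(t)=\mathrm{Cov}_n(U,Z_k(t)).$$
PLS would take $w_k=g_k$. Allowing other directions gives a flexible conjugate gradient method (Notay, 2000). The increments $b_{k+1}-b_k$ are $A$-orthogonal. Define
$$G_k=\|b_{k+1}-b_k\|_A^2,\qquad S_k=\sum_{j\le k}\|g_j\|^{-2},\qquad D_k=\sum_{j<k}G_jS_j=\sum_{j<k}\frac{\|b_k-b_j\|_A^2}{\|g_j\|^2}.$$
Since $\mathrm{Cov}_n(U,T_k)=\langle w_k,g_k\rangle$, the algorithm cannot stop while $\|w_k-g_k\|<\|g_k\|$.

**Lemma 3.1.** *Suppose $g_j\ne0$ and $\|w_j-g_j\|\le\eta\|g_j\|$ for $j<k$, where $k\eta\le1/10$.*

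*(a) For $j<i\le k$, $|\langle g_i,g_j\rangle|\le\eta\|g_i\|\|g_j\|$. If $g_k\neq0$, some convex combination of $g_0,\dots,g_k$ has squared norm at most $2/S_k$.*

*(b) Every $v\in V_k$ satisfies $\|v\|^2\le4\sum_{j<k}\langle v,g_j\rangle^2/\|g_j\|^2$. In particular, $N_k\le4D_k$ and $\|b_k-b_{k-1}\|^2\le4G_{k-1}^2S_{k-1}$.*

*(c) The coefficient of $w_i$ in each of $b_0,\dots,b_k$ is bounded in modulus by a number $c_i$, where*
$$\sum_{i<k}c_i\le2D_k,\qquad c_i\|g_i\|\le2\max_{i\le l<k}\|b_k-b_l\|_A^2/\|g_l\|.$$

*Proof.* Put $\tilde g_j=g_j/\|g_j\|$ and $\tilde w_j=w_j/\|g_j\|$. The first claim follows from $g_i\perp w_j$. The Gram matrix of the $\tilde g_j$ therefore has norm at most $1.1$, and weights proportional to $\|g_j\|^{-2}$ complete (a).

Write $v=\sum x_i\tilde w_i$ and $y_j=\langle v,\tilde g_j\rangle$. Then $y_j-x_j$ is a combination of the $x_i$, $i\ge j$, with coefficients bounded by $2\eta$. Consequently,
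$$|x|\le\tfrac54|y|,\qquad |x_j|\le|y_j|+3\eta\sum_{l\ge j}|y_l|.$$
The Gram matrix of the $\tilde w_j$ has norm at most 2, so $\|v\|^2\le4|y|^2$. The rest of (b) follows from $\langle v,g_j\rangle=\langle v,A(b_k-b_j)\rangle$.

For (c), we have $|\langle b_j,\tilde g_i\rangle|\le z_i:=\|b_k-b_i\|_A^2/\|g_i\|$. Take $c_i=(z_i+3\eta\sum_{l\ge i}z_l)/\|g_i\|$. Both bounds follow, since
$$\sum_{i\le l<k}\frac{z_l}{\|g_i\|}\le\Big(\sum_{i<k}\frac{\|b_k-b_i\|_A}{\|g_i\|}\Big)^2\le kD_k.\qquad\square$$

**Stability of the Iteration** Let $\Pi_\mu$ be the spectral projection of $\Gamma$ onto $[0,\mu]$, and put $\|v\|_\mu^2=\|v\|_\Gamma^2+\mu\|v\|^2$. Fix $\alpha\ge2$ and $\nu>1/2$, and consider the conditions
$$\kappa_j\le Mj^{-\alpha}\quad(j\ge1),\qquad\|\Pi_\mu\gamma\|\le M\mu^\nu\quad(\mu>0).\tag{3}$$
Set
$$\lambda=n^{-\alpha/(2\alpha\nu+\alpha+1)},\qquad \xi=\mathrm{Cov}_n(U,Z)-A\gamma,\qquad C_*=96(2\nu+3).$$
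The following result is deterministic. It places no upper limit on $\nu$.

**Proposition 3.2.** *Assume (3) and $\mathrm{Var}_nU\le M^2$. With $\delta=M\lambda^{\nu+1/2}$, suppose that*

*(i) $|\langle\xi,x\rangle|\le\delta\|x\|_\lambda$ and $|\langle x,(A-\Gamma)x'\rangle|\le\delta\|x\|_\lambda\|x'\|_\lambda$ for all $x,x'$;*

*(ii) $\|w_k-g_k\|\le L\lambda^{\nu+1/2}\|g_k\|^{1/2}$ whenever $N_k\le C_*/\lambda$ and $\|g_k\|\ge\lambda^{\nu+1}$.*

*Then, for large $n$, there is an $m\le C\lambda^{-1/(\alpha+2)}$ with $N_m\le C_*/\lambda$ and $\|b_m-\gamma\|_\lambda^2\le C\lambda^{2\nu+1}$.*

## 4 Asymptotic Properties

**Optimality in Gaussian Location Models** We assume the following.

(A1) $Z$ is a measurable centred Gaussian process with $\mathrm{Var}\,Z(t)=1$, and $\mathrm{Var}\{Z(t)-\langle Z,v\rangle\}\ge M^{-1}(1+\|v\|^2)^{1-\alpha}$ for all $t$ and $v$.

(A2) $Y=\langle Z,\gamma\rangle+\varepsilon$, where $\varepsilon$ is independent of $Z$, has a positive Lipschitz density, and has a finite moment of some positive order.

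Condition (A1) and the eigenvalue bound in (3) hold for stationary Gaussian processes of unit variance with spectral density of order $(1+|\omega|)^{-\alpha}$. These include the Ornstein–Uhlenbeck process and all smoother Matérn processes. The eigenvalue bound is classical (Widom, 1963). For (A1), Plancherel's identity bounds the variance below by $c(1+\Omega)^{-\alpha}(\sqrt{2\Omega}-\sqrt{2\pi}\|v\|)_+^2$, and we take $\Omega=4\pi(1+\|v\|^2)$.

**Theorem 4.1 (Optimal rates).** *Assume (3), (A1) and (A2), with $\alpha\ge2$ and $\nu>1/2$. If $s=2$, then*
$$\|\hat\gamma_{\hat K}-\gamma\|^2=O_P(\lambda^{2\nu}),\qquad\mathcal E(\hat K)=O_P(\lambda^{2\nu+1}),\qquad\hat K=O_P(\lambda^{-1/(\alpha+2)}).$$
*If $s=1$, then $\mathcal E(\hat K)=o_P(1)$. These statements are uniform over $Z$ and $\gamma$ satisfying the conditions.*

Kato (2012) assumes that $\kappa_j\asymp j^{-\alpha}$ and that the coefficients of $\gamma$ in the eigenbasis are $O(j^{-\beta})$, with $\beta>\alpha/2+1$. Then (3) holds with $\nu=(2\beta-1)/(2\alpha)>1/2$, and the comparison is as follows.

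| Basis | Squared slope error | Prediction error | Components |
|---|---|---|---|
| fPC | $n^{-(2\beta-1)/(\alpha+2\beta)}$ | $n^{-(\alpha+2\beta-1)/(\alpha+2\beta)}$ | $d\asymp n^{1/(\alpha+2\beta)}$ |
| PQR, $s=2$ | same | same | $O_P(d^{\alpha/(\alpha+2)})$ |

These rates are minimax (Hall and Horowitz, 2007; Kato, 2012). They remain so for any given design with $\kappa_j\asymp j^{-\alpha}$ and normal errors, by Assouad's lemma applied to coefficients $\pm cj^{-\beta}$, $d<j\le2d$. The fPC method cannot use $o(d)$ components, because its squared truncation bias can be of order $K^{1-2\beta}$. For Ornstein–Uhlenbeck curves, PQR thus needs only the square root of the number of fPCs. It also needs no eigenvalue gaps.

**Failure for Every Number of Components** Let $\tau=1/2$. Let $\varepsilon$ have a smooth symmetric density supported on $[-2,2]$ and equal to $1/3$ on $[-1,1]$. Let $B$ be Bernoulli with mean $3/4$. In the constructions below, $B$, $\varepsilon$ and the $X_j$ are independent.

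A simple example shows the mechanism. Let $X_1,X_2$ be random signs, let $Z$ equal $X_1$ on $[0,1/2]$ and $X_2$ elsewhere, and put $Y=B(6X_1+X_2+\varepsilon)$. The conditional median is $5.5X_1+X_2$. Suppose $h=X_2+o_P(1)X_1+o_P(1)$. The directional derivative of the marginal criterion at the origin is
$$\tfrac12P_n(1-B)|a+\theta h|-\tfrac12P_nBX_1(a+\theta h).$$
With probability tending to one, this is positive in every direction, so $\hat\theta(h)=0$. The algorithm then extracts $X_1$ and stops, leaving $\mathcal E(K)\ge1$ for all $K$.

That example has an atom. With smooth densities, sampling noise keeps the algorithm running, and one might hope that further components repair the omission. The next theorem shows that they need not.

**Theorem 4.2 (No polynomial rate).** *Let $s\in\{1,2\}$ and $0<\vartheta<1/3$. There are a constant $C$ and a sequence of models (1), with $\tau=1/2$, having the following properties.*

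1. *The curve has $\mathrm{Var}\,Z(t)=1$ and independent, uniformly bounded standardized scores. The conditional density of $Y$ is smooth, with derivatives bounded uniformly in $n$, and equals $1/4$ within distance $1/2$ of $Q(Z)$.*
2. *The slope lies in the span of the $J=\lceil(\log n)^9\rceil$ leading eigenfunctions. Quantile regression on these has squared slope error $O_P(J^2/n)$ and prediction error $O_P(J/n)$.*
3. *With probability tending to one,*
$$\min_K\|\hat\gamma_K-\gamma\|^2\ge(\log n)^{-C},\qquad\min_K\mathcal E(K)\ge n^{\vartheta-1}(\log n)^{-C}.$$

The minima run over the whole path, so the conclusion covers BIC, cross validation and an oracle. If $\vartheta<1/(\alpha+1)$, these models satisfy (3) for every $\nu$, with $M$ a power of $\log n$. Thus no amount of smoothness guarantees a polynomial rate for the slope, or a prediction exponent better than $\alpha/(\alpha+1)$.

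## 5 Discussions

PQR fits a conditional quantile on a basis supervised by an unconditional one. In Gaussian location models, the two have the same coefficient by Stein's identity, as in Brillinger (1983). Theorem 4.1 confirms the economy of the PQR basis there. Theorem 4.2 shows that the method is not safe in general, even when (1) holds exactly.

We have treated fully observed curves without scalar covariates. For the SIMPQR scaling, we have proved consistency under (A1) and (A2), but no optimal rate. The case $1<\alpha<2$ also remains open, and we have not characterized all the designs for which PQR succeeds.

## References

Babii, A., M. Carrasco, and I. Tsafack (2024). Functional partial least-squares: Optimal rates and adaptation. arXiv:2402.11134.

Brillinger, D. R. (1983). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*. Wadsworth.

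Chavez-Lopez, P. I. and T.-H. Lee (2025). Quantile-covariance three-pass regression filter. Working paper, University of California, Riverside.

Delaigle, A. and P. Hall (2012). Methodology and theory for partial least squares applied to functional data. *Annals of Statistics* 40, 322–352.

Dodge, Y. and J. Whittaker (2009). Partial quantile regression. *Metrika* 70, 35–57.

Firpo, S., N. Fortin, and T. Lemieux (2009). Unconditional quantile regressions. *Econometrica* 77, 953–973.

Giglio, S., B. Kelly, and S. Pruitt (2016). Systemic risk and the macroeconomy: An empirical evaluation. *Journal of Financial Economics* 119, 457–471.

Giné, E. and A. Guillou (2001). On consistency of kernel density estimators for randomly censored data: Rates holding uniformly over adaptive intervals. *Annales de l'Institut Henri Poincaré B* 37, 503–522.

Hall, P. and J. L. Horowitz (2007). Methodology and convergence rates for functional linear regression. *Annals of Statistics* 35, 70–91.

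Hanke, M. (1995). *Conjugate Gradient Type Methods for Ill-Posed Problems*. Longman.

Hucker, L. and M. Reiß (2024). Early stopping for conjugate gradients in statistical inverse problems. arXiv:2406.15001.

Kaporin, I. E. (1994). New convergence results and preconditioning strategies for the conjugate gradient method. *Numerical Linear Algebra with Applications* 1, 179–210.

Kato, K. (2012). Estimation in functional linear quantile regression. *Annals of Statistics* 40, 3108–3136.

Koltchinskii, V. and K. Lounici (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23, 110–133.

Li, G., Y. Li, and C.-L. Tsai (2015). Quantile correlations and quantile autoregressive modeling. *Journal of the American Statistical Association* 110, 246–261.

Nemirovskii, A. S. (1986). The regularizing properties of the adjoint gradient method in ill-posed problems. *USSR Computational Mathematics and Mathematical Physics* 26(2), 7–16.

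Notay, Y. (2000). Flexible conjugate gradients. *SIAM Journal on Scientific Computing* 22, 1444–1460.

Widom, H. (1963). Asymptotic behavior of the eigenvalues of certain integral equations. *Transactions of the American Mathematical Society* 109, 278–295.

Yu, D., L. Kong, and I. Mizera (2016). Partial functional linear quantile regression for neuroimaging data analysis. *Neurocomputing* 195, 74–87.

Yu, D., L. Kong, and I. Mizera (2017). An alternative approach to functional linear partial quantile regression. arXiv:1709.02069.

## 6 Appendix

### 6.1 Proof of Proposition 3.2

The least squares loss for $U$ at $b$, minus that at $\gamma$, is
$$E(b)=\|\gamma-b\|_A^2+2\langle\xi,\gamma-b\rangle.$$
Put $E_k=E(b_k)$, so that $G_k=E_k-E_{k+1}$. Let $C_0$ be a large constant. In Steps 1 to 4, constants $C$ do not depend on $C_0$. Define
$$\mu_k=\max\{\lambda,(E_k^+/C_0)^{1/(2\nu+1)}\}.$$
This sequence is nonincreasing, and $\mu_0\le1$ for large $C_0$. Let $m$ be the first index with $\mu_m=\lambda$, and put $\bar k=\lfloor\lambda^{-1/(\alpha+2)}\log n\rfloor$.

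We prove by induction that, for $j<\min(m,\bar k+1)$,
$$S_j\le\frac{24}{\mu_jE_j},\qquad\frac{\|w_j-g_j\|}{\|g_j\|}\le L\lambda^{\nu+1/2}\mu_j^{-(\nu+1)/2},\qquad E_{j+1}\ge-E_j.\tag{4}$$
Fix $k\le\min(m,\bar k)$, assume (4) for $j<k$, and write $\mu=\mu_k$. Lemma 3.1 applies with $\eta=L\lambda^{\nu/2}$, because $\nu/2>1/(\alpha+2)$.

*Step 1: the size of $N_k$.* Compare the terms $j\le k-2$ of $D_k$ with the integral of $24C_0^{1/(2\nu+1)}E^{-1-1/(2\nu+1)}$ over $E\ge E_{k-1}$. For the last term, use $G_{k-1}\le2E_{k-1}$. This gives
$$D_k\le24(2\nu+3)/\mu,\qquad N_k\le C_*/\lambda.$$
By (i), $\|x\|_\lambda^2\le2\|x\|_A^2+2\lambda\|x\|^2$. Since $\|b_j\|_A\le M$, it follows that $\|\gamma-b_j\|_\lambda\le C$ for $j\le k$.

*Step 2: small eigenvalues.* Let $u_j=\|\Pi_\mu(\gamma-b_j)\|$. From $g_i=A(\gamma-b_i)+\xi$ and (i), we get $\|\Pi_\mu g_i\|\le\mu u_i+C\sqrt\mu\,\delta$. Lemma 3.1(c) gives, for $j\le k$,
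$$u_j\le M\mu^\nu+\sum_{i<j}c_i\{\mu u_i+C\sqrt\mu\,\delta+\|w_i-g_i\|\}.$$
It also gives $c_i\|g_i\|\le4\max_{i\le l<k}E_l\sqrt{S_l}\le20\sqrt{C_0}\,\mu_i^\nu$. Therefore, for large $n$,
$$\sum_{i<k}c_i\|w_i-g_i\|\le\bar kL\sqrt{C_0}\,\lambda^{\nu+\min(\nu,1)/2}\le\lambda^\nu.$$
As $\mu\sum c_i\le C$, the discrete Gronwall inequality yields $u_j\le C\mu^\nu$ for all $j\le k$.

*Step 3: large eigenvalues.* Let $b$ be a convex combination of $b_0,\dots,b_k$. Put $x=\gamma-b$, $x'=(I-\Pi_\mu)x$ and $H=\|x'\|_\Gamma$. Step 2 gives $\|x\|_\mu^2\le2H^2+C\mu^{2\nu+1}$. Also, $|E(b)-\|x\|_\Gamma^2|\le\delta\|x\|_\mu^2+2\delta\|x\|_\mu$. Hence
$$\tfrac12H^2-C\mu^{2\nu+1}\le E(b)\le2H^2+C\mu^{2\nu+1}.$$
Taking $b=b_k$ and $C_0$ large, we obtain
$$\|\gamma-b_k\|_\mu^2\le5C_0\mu^{2\nu+1}.\tag{5}$$
If $k=m$, this and Step 1 are the required bounds.

Suppose $k<m$. Every such $b$ has $E(b)\ge E_k=C_0\mu^{2\nu+1}$. Thus $H^2\ge E_k/3$, $\|x\|_\mu\le2H$ and $\delta\le M(3/C_0)^{1/2}H$. It follows that
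$$\langle Ax+\xi,x'\rangle\ge H^2-3\delta H^2-2\delta H\ge H^2/2.$$
Since $\|x'\|\le H/\sqrt\mu$, every convex combination of $g_0,\dots,g_k$ has squared norm at least $\mu E_k/12$. In particular, $\|g_k\|\ge\mu^{\nu+1}$. Lemma 3.1(a) and (ii) now give the first two parts of (4) for $j=k$.

*Step 4: no overshoot.* With $x=\gamma-b_{k+1}$, we have
$$E_{k+1}\ge\|x\|_A^2-3\delta(\|x\|_A+\sqrt\lambda\|x\|)\ge-3\delta^2-3\delta\sqrt\lambda\|x\|.$$
By (5) and Lemma 3.1(b), $\sqrt\lambda\|x\|\le\sqrt{5E_k}+10G_k/\sqrt{E_k}$. As $\delta\le M\sqrt{E_k/C_0}$, we get
$$G_k\le E_k+CC_0^{-1/2}(E_k+G_k).$$
For large $C_0$, this gives $G_k\le2E_k$ and completes the induction.

*Step 5: the number of steps.* We use a determinant bound, in the spirit of Kaporin (1994). Let $s_j$ be the squared $A$-distance from $\tilde w_j$ to $V_j$. Then
$$G_j=\langle\tilde w_j,g_j\rangle^2/s_j\ge\|g_j\|^2/(2s_j).$$
For $\mu\ge\lambda$, let $I=\{j<\min(m,\bar k):\mu<\mu_j\le2\mu\}$ have $r\ge1$ elements. The product $\prod_Is_j$ is at most the determinant of the $A$-Gram matrix of $(\tilde w_j)_{j\in I}$. That determinant is at most $2^r$ times the product of the $r$ largest eigenvalues of $A$. By (i), the $l$th eigenvalue is at most $2\kappa_l+\lambda\le Cl^{-\alpha}$ for $l\le\bar k$. So the geometric mean of $G_j/\|g_j\|^2$ over $I$ is at least $cr^\alpha$.

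On the other hand, (4) gives $(\sum_IG_j)(\sum_I\|g_j\|^{-2})\le C/\mu$. The same geometric mean is therefore at most $C/(\mu r^2)$, and $r\le C\mu^{-1/(\alpha+2)}$. Summing over $\mu=\lambda,2\lambda,4\lambda,\dots$ gives $\min(m,\bar k)\le C\lambda^{-1/(\alpha+2)}<\bar k$. $\square$

### 6.2 Proof of Theorem 4.1

Put $d=\lceil\lambda^{-1/\alpha}\rceil$, so that $d/n\asymp\lambda^{2\nu+1}$ and $\mathrm{tr}\,\Gamma(\Gamma+\lambda)^{-1}\le Cd$. An event is *overwhelming* if its failure probability can be made smaller than any fixed power of $1/n$ by enlarging $L$. We use three standard facts, for $m\le n$.

(F1) Suppose a class of functions is bounded by $L$, has second moments at most $v$, and has covering numbers at most $(L/\epsilon)^{Cm}$ in $L_2$ of every probability measure. Then overwhelmingly $\sup|(P_n-P)f|\le L(\sqrt{vm/n}+m/n)$ (Giné and Guillou, 2001). This covers sums and products of a bounded number of half-space indicators and clipped linear forms in $O(m)$ variables.

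(F2) Let $W$ be centred Gaussian, with covariance of norm at most $C$ and trace at most $Cm$, or centred and $C$-subgaussian in $\mathbb R^m$. Then overwhelmingly $\sum_{i\in I}|\langle W_i,x\rangle|\le L\max(|I|,m)$ for all index sets $I$ and all $\|x\|\le1$. Indeed, $\|\sum_I\pm W_i\|\le C\sqrt{|I|}(\sqrt m+u)$ with probability at least $1-e^{-u^2}$, and we take a union bound over sets and signs.

(F3) For such $W$, the sample covariance has operator norm error $O_P(\sqrt{m/n})$, and overwhelmingly at most $L\sqrt{m/n}$ (Koltchinskii and Lounici, 2017, or a net argument in $\mathbb R^m$).

The deflated covariates depend on the data, so we need uniform expansions. Fix $t$ and an integer $m_0\le\sqrt n$. Put $\ell=m_0/n$ and
$$\mathcal H=\{h=cZ(t)+\langle Z,v\rangle:\ c\in\mathbb R,\ \mathrm{Var}\,h\le1,\ \|v\|\le m_0^{\alpha/2}\}.$$
For $m\ge m_0$, define $h_m$ by projecting $v$ onto the first $m$ eigenfunctions. Because $\alpha\ge2$, the variable $(m/m_0)(h-h_m)$ is a linear form of norm at most one in $m^{\alpha/2}$ times the tail of $Z$ after $m$ eigenfunctions. This vector satisfies (F2) with parameter $m$. Adjoining an orthonormal basis for $Z(t)$ and the first $m_0$ scores shows that (F2) and (F3) apply to $\mathcal H$ with parameter $m_0$.

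A *selection at $u$* is a vector $\chi$ with $1\{Y_i<u_i\}\le\chi_i\le1\{Y_i\le u_i\}$.

**Lemma 6.1.** *Overwhelmingly, for all $h\in\mathcal H$, all $a,a',\theta$ in a fixed bounded set, all selections $\chi$ at $a+\theta h$, and $z\in\{1,h\}$,*
$$P_n(\chi-1\{Y\le a'\})z=P(1\{Y\le a+\theta h\}-1\{Y\le a'\})z+O(L\sqrt{r\ell}),$$
*where $r=|a-a'|+|\theta|+\ell$.*

*Proof.* It suffices to treat each dyadic range of $r$. Let $[z]$ denote $z$ clipped at a sufficiently large level $L$. By (F2), clipping changes both sides by at most $L\ell$. With $z_m\in\{1,h_m\}$, define
$$f_m=(1\{Y\le a+\theta h_m\}-1\{Y\le a'\})[z_m].$$
The conditional density of $Y$ is bounded. Hence $Pf_{m_0}^2\le Lr$ and $P(f_{2m}-f_m)^2\le Lrm_0/m$. Apply (F1) along $m=m_0,2m_0,\dots,m_*$, where $m_*\asymp n\sqrt{r\ell}$. This gives $|(P_n-P)f_{m_*}|\le L\sqrt{r\ell}$.

It remains to replace $h_{m_*}$ by $h$. Note that $rm_0/m_*\asymp m_*/n$. By (F2), $|h-h_{m_*}|\le Lm_0/m_*$ except at $m_*$ or fewer observations. Elsewhere, $\chi$ can differ from $1\{Y\le a+\theta h_{m_*}\}$ only if $|Y-a-\theta h_{m_*}|\le Lm_*/n$. By (F1), at most $Lm_*$ observations satisfy this. Also by (F1), the indicator difference in $f_{m_*}$ is nonzero at no more than $Lnr$ observations. The empirical replacement error is therefore at most $L(m_*/n+rm_0/m_*)$. The population error is at most $Lrm_0/m_*$. $\square$

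**Lemma 6.2.** *Overwhelmingly, for all $h\in\mathcal H$ of unit variance, with $\hat c=\mathrm{Cov}_n(U,h)$,*
$$|\hat\theta(h)-\hat c|\le L(\sqrt{\ell|\hat c|}+\ell).\tag{6}$$

*Proof.* Let $\theta_0=\mathrm{Cov}(h,\langle Z,\gamma\rangle)$. Then $Y-\theta_0h$ is independent of $h$. Its density $f$ is that of $\varepsilon$ plus a normal variable of bounded variance. So $f$ is uniformly Lipschitz, and uniformly positive on bounded sets. Put $\Psi(a,\theta)=P1\{Y\le a+\theta h\}(1,h)$. Stein's identity gives
$$\Psi_2(a,\theta)=(\theta-\theta_0)\bar f(a,\theta),\qquad\bar f(a,\theta)=Pf(a+(\theta-\theta_0)h).$$
The function $\bar f$ is Lipschitz, and $\bar f(q,0)=f_0$. In particular, $PU^\circ h=\theta_0$.

Overwhelmingly, $|\hat q-q|\le L/\sqrt n$, and $U\ne U^\circ$ at no more than $L\sqrt n$ observations. By (F2) and Hoeffding's inequality in Hilbert space, after truncation, $\hat c=\theta_0+O(L\sqrt\ell)$ uniformly in $h$.

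The subgradients of the sample criterion are the vectors $P_n(\chi-\tau)(1,h)$. Since $P_nU=O(1/n)$, Lemma 6.1 shows that they equal
$$\Psi(a,\theta)-\Psi(\hat q,0)-(0,f_0\hat c)+O(L\sqrt{r\ell}),\qquad r=|a-\hat q|+|\theta|+\ell.\tag{7}$$
On bounded sets, (7) is within $L\sqrt\ell$ of the population gradient $\Psi-(\tau,0)$. That gradient is strongly monotone there, and vanishes at a bounded point with slope $\theta_0$. By convexity, every sample minimizer $(\hat a,\hat\theta)$ is bounded and satisfies $|\hat\theta-\theta_0|\le L\sqrt\ell$.

Now set (7) to zero at the minimizer. We have
$$\Psi_2(\hat a,\hat\theta)-\Psi_2(\hat q,0)=(\hat\theta-\theta_0)\{\bar f(\hat a,\hat\theta)-\bar f(\hat q,0)\}+\hat\theta\bar f(\hat q,0)=f_0\hat\theta+O(Lr\sqrt\ell).$$
Hence $|\hat\theta-\hat c|\le L\sqrt{r\ell}$. The first coordinate of (7) gives $|\hat a-\hat q|\le C|\hat\theta|+L\sqrt{r\ell}$. Together these imply $r\le C|\hat c|+L\ell$, which proves (6). $\square$

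*Verification of (i).* Apply (F3) to $W=(\Gamma+\lambda)^{-1/2}Z$ for the second inequality. Stein's identity gives $PU^\circ Z=\Gamma\gamma$. A second moment calculation then shows that $\|\mathrm{Cov}_n(U^\circ-\langle Z,\gamma\rangle,W)\|=O_P(\sqrt{d/n})$. By (F2), replacing $U^\circ$ by $U$ costs $L(\sqrt n+d)/n=o(\sqrt{d/n})$. Thus (i) holds with probability arbitrarily close to one when $M$ is large.

*Verification of (ii) for $s=2$.* Call $t$ good if Lemma 6.2, and (F3) for $\mathcal H$, hold for all $m_0\le\sqrt n$. Suppose that $t$ is good and $N_k\le C_*/\lambda$. Up to centring, $Z_k(t)=Z(t)-\langle Z,v\rangle$, where $v\in V_k$ and $\|v\|_A\le\sigma_0(t)\le2$. So $\|v\|^2\le C/\lambda$ and $\|v\|_\Gamma\le C$. By (A1), the population variance $\varsigma^2$ of this linear form satisfies $c\lambda^{\alpha-1}\le\varsigma^2\le C$.

After division by $\varsigma$, the form is an element $h$ of $\mathcal H$, with
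$$m_0\asymp d\varsigma^{-2/\alpha}\le C/\lambda=o(\sqrt n),\qquad\varsigma m_0\le Cd.$$
We have $g_k(t)=\varsigma\hat c$ and $w_k(t)=\varsigma\hat\theta(h)\mathrm{Var}_n(h)/\sigma_0^2(t)$. The variance ratio is $1+O(L\sqrt\ell)$, and $\hat c$ is bounded. Therefore (6) yields
$$|w_k(t)-g_k(t)|\le L\{\sqrt{|g_k(t)|d/n}+d/n\}.\tag{8}$$

For any $t$ and either scaling, comparison with the zero fit gives $|w_k(t)|\le C\sqrt n\max_i|Y_i|/\sigma_0(t)$. Also, $|g_k(t)|\le C\sigma_k(t)$. By (A2), $\max_i|Y_i|\le n^C$ with probability tending to one. As $n\sigma_0^2(t)$ is chi-squared, $\int(\sigma_0^4+\sigma_0^{-4})=O_P(1)$. By Fubini's theorem, the expected measure of the bad set can be made smaller than any power of $1/n$. So, with probability tending to one, this set contributes at most $n^{-2}$ to $\|w_k-g_k\|^2$, for all $k$. Integrating the square of (8) now proves (ii).

Proposition 3.2 supplies an index $m$ with $N_m\le C_*/\lambda$ and $\|b_m-\gamma\|_\lambda\le r_n:=C\sqrt{d/n}$. Its penalty in (2) is $O(d/n)$.

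*A comparison index for $s=1$.* Fix $\epsilon>0$. On a given $V_k$, the weight is $\sigma_0/\sigma_k$ times the weight for $s=2$. While $N_k$ is bounded, (A1) bounds $\sigma_k$ below at good $t$. Hence $\|w_k-\sigma_0g_k/\sigma_k\|=o(1)$ and $\|w_k\|\le C$.

If also $\|g_k\|\ge\epsilon$, then $\mathrm{Cov}_n(U,T_k)=\langle w_k,g_k\rangle\ge\epsilon^2/2$. Both $G_k$ and $\mathrm{Var}_nT_k$ are then at least $c\epsilon^4$. Orthogonalizing $w_k$ against $V_k$ gives $N_{k+1}\le C(1+N_k)/\epsilon^4$. Since $\sum G_k\le C$, there is an $m\le C/\epsilon^4$ with $N_m\le C_\epsilon$ and $\|g_m\|<\epsilon$. At this index,
$$\|\gamma-b_m\|_A^2=\langle g_m,\gamma\rangle-\langle\xi,\gamma-b_m\rangle\le C\epsilon+o(1).$$
Let $\epsilon\to0$ sufficiently slowly. We obtain $m+N_m\le\log n$ and $\|b_m-\gamma\|_\lambda\le r_n$, for a deterministic $r_n\to0$ with $r_n\ge\sqrt{d/n}$.

*The final quantile fit.* By (i), $N_m\le C/\lambda$ implies $\|v\|_\lambda\le C\|v\|_\Gamma$ on $V_m$. Let
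$$e_{a,x}=\rho_\tau(Y-Q(Z)-a-\langle Z,x\rangle)-\rho_\tau(Y-Q(Z)).$$
With $u^2=a^2+\|x\|_\Gamma^2$, Gaussianity and (A2) give
$$c\min(u,u^2)\le Pe_{a,x}\le Cu^2.\tag{9}$$
By symmetrization and contraction, the supremum of $|(P_n-P)e_{a,x}|$ over $a^2+\|x\|_\lambda^2\le r^2$ has expectation at most $Cr\sqrt{d/n}$.

In this norm, consider the sphere of radius $Rr_n$ about $(a_\tau,b_m)$ in $\mathbb R\times V_m$. On it, the sample loss exceeds its value at the centre by at least $\{cR^2-C-R\,O_P(1)\}r_n^2$. Taking $R$ large and using convexity gives $\mathcal E(m)=O_P(r_n^2)$.

*Selection.* There are at most $n$ candidates. Given the training sample, their centred validation loss differences are subgaussian with parameter $C\mathcal E(K)^{1/2}$. Their averages therefore deviate by at most $C\{\mathcal E(K)\log n/n\}^{1/2}$, simultaneously, with probability tending to one. Comparing $\hat K$ with $m$ in (2), and using (9), gives
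$$\mathcal E(\hat K)+(N_{\hat K}^{1/\alpha}+\hat K^{1+2/\alpha})/n=O_P(r_n^2).$$
This proves both prediction claims. For $s=2$, it also gives the bound on $\hat K$ and $N_{\hat K}=O_P(1/\lambda)$. Finally, $\hat\gamma_{\hat K}-b_m$ lies in the larger of $V_{\hat K}$ and $V_m$. Hence
$$\|\hat\gamma_{\hat K}-b_m\|_\lambda=O_P(1)\|\hat\gamma_{\hat K}-b_m\|_\Gamma=O_P(\lambda^{\nu+1/2}),$$
which gives the slope bound. $\square$

### 6.3 Proof of Theorem 4.2

*The models.* Put $p=\lfloor n^\vartheta\rfloor$ and $\ell=p/n$. Let $X_1$ be a random sign. For $2\le j\le p$, let $X_j$ take each of the values $\pm10$ with probability $1/200$, and be zero otherwise. With $\phi_j$ the Rademacher functions on $[0,1]$, set
$$Z=\sum_{j\le p}\sqrt{\kappa_j}X_j\phi_j,\qquad Y=B(6X_1+X_{j_*}/10)+\varepsilon.$$
Here $\kappa_j=\kappa$ for $j\le J$, and $\kappa_j=\kappa'=L_0^3\ell$ for $j>J$. We choose $\kappa\sim1/J$ so that $\sum\kappa_j=1$. The index $j_*\in\{2,\dots,J\}$ and the power $L_0$ of $\log n$ are chosen below.

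Direct calculation gives $Q(Z)=5.5X_1+X_{j_*}/10$, property 1, and
$$\Pr(Y\le y\mid X)=\tfrac12-\tfrac38X_1+\tfrac1{12}y,\qquad|y|\le1.\tag{10}$$
Thus $q=0$, $f_0=1/12$, and $U^\circ$ has conditional mean $4.5X_1$. Property 2 follows from the contraction and convexity argument above, applied to $X_1,\dots,X_J$. The population loss is exactly quadratic within distance $c/\sqrt J$ of the truth in these coordinates.

Everything below holds with probability tending to one, uniformly in $j_*$. Write $x(b)=(\sqrt{\kappa_j}\langle b,\phi_j\rangle)_j$, so that $\langle Z,b\rangle=x(b)^TX$. A subscript $>$ denotes the coordinates $j>J$. By (F3), the sample covariance of $X$ is $I+O(L\sqrt\ell)$. So every nonzero eigenvalue of $A$ is $\kappa(1+o(1))$ or $\kappa'(1+o(1))$.

Almost surely, an affine function of $X$ interpolates at most $p+1$ responses. Thus (F1) and (F2) give
$$P_n(\chi-1\{Y\le u'\})z=P(1\{Y\le u\}-1\{Y\le u'\})z+O(L\sqrt{r\ell}),\tag{11}$$
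where $r=\{P(u-u')^2\}^{1/2}+\ell$. This holds uniformly over affine $u,u',z$ with bounded second moments, and over selections $\chi$ at $u$.

Let $b^*$ be an unrestricted least squares coefficient for $U$, and put $\Delta_k=\|b^*-b_k\|_A^2$. Then $g_k=A(b^*-b_k)$. With $\zeta=P_n(U^\circ-4.5X_1)X$ and $e_j$ the coordinate vectors, (10) and (11) give
$$x(b^*)=4.5e_1+\zeta+o(\sqrt\ell),\qquad|\zeta|=O_P(\sqrt\ell).\tag{12}$$

*Step 1: the marginal fits.* Let $h=x^TX$ with $|x|=1$, and suppose that $|\hat c|\le1/\log n$, where $\hat c=\mathrm{Cov}_n(U,h)$. If $|a|+|\theta|\le2/\log n$, then $\Pr(|a+\theta h|>1)\le e^{-c\log^2n}$. By (10) and (11), the sample subgradients in this region equal $(a-\hat q,\theta-\hat c)/12+O(L\sqrt{r\ell})$, with $r$ as in (7). They point outward on a circle of radius $L(\sqrt{\ell|\hat c|}+\ell)$ about $(\hat q,\hat c)$. Hence every minimizer satisfies
$$|\hat a-\hat q|+|\hat\theta-\hat c|\le L(\sqrt{\ell|\hat c|}+\ell).\tag{13}$$

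In particular, $w_0(t)=4.5\sqrt\kappa\,\phi_1(t)+O(L\sqrt\ell)$ uniformly in $t$. Comparing $b^*$ with $w_0/\kappa$, of which $b_1$ is a bounded multiple, gives
$$\Delta_1\le L\ell,\qquad x(b_1)_>=o(\sqrt\ell).\tag{14}$$
At every later step, the normalized deflated covariates have $|\hat c|\le2\sqrt{\Delta_1}$. So (13) applies along the whole path.

Put $\bar k=\lfloor\log^3n\rfloor$. For $k\le\bar k$, the difference $\sigma_0^2(t)-\sigma_k^2(t)$ is a sum of $k$ squares of Rademacher sums in $t$, each with variance at most $2\kappa$. By Hoeffding's inequality under Lebesgue measure, $\sigma_k^2(t)=1+O(\log^{-5}n)$ outside a set of measure $n^{-4}$. On that set, $w_k$ and $g_k$ are bounded, because $s\ge1$. Thus (13) gives
$$\|w_k-g_k\|\le C(\log n)^{-5}\|g_k\|+L(\sqrt{\ell\|g_k\|}+\ell).$$
For large $n$, none of the factors $L$ so far depends on $L_0$. Fix $L_0\ge\log^4n$ so large that $\Delta_1\le L_0\ell$ and
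$$\|w_k-g_k\|\le(\log n)^{-4}\|g_k\|\quad\text{whenever }k\le\bar k\text{ and }\|g_k\|\ge L_0\ell.\tag{15}$$
From now on, $L$ may depend on $L_0$.

*Step 2: the basis does not see $j_*$.* At the first step, every marginal fitted value has modulus at most $0.9+o(1)$. This follows from $\max_i\sum_{j\le J}|X_{ij}|\le J/5$ and $p\sqrt{\kappa'}\to0$. At later steps, the fitted values are $O(L\sqrt{\ell p})=o(1)$.

Let $Y^\circ$ be $Y$ clipped to $[-2,2]$. On the open set where all fitted values lie in $(-2,2)$, the marginal criteria for $Y$ and $Y^\circ$ differ by a constant. By convexity, they have the same minimizers. By induction, the two responses generate the same basis. But $Y^\circ=(1-B)\varepsilon+2BX_1$ does not depend on $j_*$.

Let $V$ be spanned by $\phi_1$ and the first $\bar k$ directions generated by $Y^\circ$. At most $2(\bar k+1)$ of the $\phi_j$ have squared distance less than $1/2$ from $V$. The same holds for the $e_j$ and $x(V)$. Since $\bar k/J\to0$, averaging provides a deterministic $j_*$ that is exceptional with probability tending to zero. For this $j_*$, both errors are at least $1/200$ for every $K\le\bar k$.

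*Step 3: the regression of $U$ is solved quickly.* Let $m$ be the first index with $\|g_m\|<L_0\ell$. We claim that $m=O(\log^2n)$.

Consider steps $k<\min(m,\bar k)$, to which Lemma 3.1 applies by (15). Every convex combination of $g_0,\dots,g_k$ has squared norm at least $\kappa'\Delta_k/2$. So $S_k\le4/(\kappa'\Delta_k)$.

The vectors $z_k=A^{1/2}(b_{k+1}-b_k)$ are orthogonal, with $\|z_k\|^2=G_k$. By Lemma 3.1(b), the part of $z_k$ belonging to eigenvalues near $\kappa'$ has squared norm at most
$$2\kappa'\|b_{k+1}-b_k\|^2\le32G_k^2/\Delta_k.$$
Call step $k$ slow if $G_k\le c_1\Delta_k$. For a slow step, the angle between $z_k$ and $A^{1/2}z_k=g_k-g_{k+1}$ is at most $C\sqrt{c_1}+o(1)$. Choose $c_1$ small. For two consecutive slow steps, the cosine between $g_k-g_{k+1}$ and $g_{k+1}-g_{k+2}$ then has modulus at most $1/4$.

Put $y_k=\|g_k\|^2$. If both $y_k$ and $y_{k+2}$ were at most $2y_{k+1}$, Lemma 3.1(a) would make that cosine at most $-1/3+o(1)$. Therefore
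$$y_{k+1}<y_k/2\quad\text{or}\quad y_{k+2}>2y_{k+1}.$$
Along a run of slow steps, $y_k$ thus halves until this first fails, and doubles from then on. Since $\ell^2\le y_k\le C$, a run has length $O(\log n)$. Every other step multiplies $\Delta_k$ by at most $1-c_1$. There are $O(\log n)$ such steps, because $\ell^2\le\Delta_k\le C$. This proves the claim, and in particular $m<\bar k$.

*Step 4: $V_m$ contains a direction of noise.* We have $\Delta_m\le2\|g_m\|^2/\kappa'=o(\ell)$. So (12) gives $x(b_m)_>=\zeta_>+o(\sqrt\ell)$.

Let $j$ be the first index with $\|g_j\|\le L_0^3\ell$. Then $1\le j\le m$. Since $|\langle b_j-b_1,g_i\rangle|\le\Delta_1$ for $i<j$, Lemma 3.1(b) gives
$$|x(b_j-b_1)_>|^2\le\kappa'\,\frac{4\bar k\Delta_1^2}{L_0^6\ell^2}\le\frac{4\bar k\ell}{L_0}=o(\ell).$$
Put $v=b_m-b_j\in V_m$, so that $Av=g_j-g_m$. Using (14) and (F3), we obtain
$$x(v)_>=\zeta_>+o(\sqrt\ell),\qquad|x(v)|\le L\sqrt\ell,\qquad\|\Gamma v\|\le L\ell.\tag{16}$$

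Let $\zeta'=P_n(\frac12-1\{Y\le Q(Z)\})X$. The conditional covariance of $1\{Y\le Q(Z)\}$ and $1\{Y\le0\}$ is $1/16$. The coordinates $X_j$, $j>J$, are independent of each other and of $(Y,X_1,\dots,X_J)$. A conditional mean and variance calculation therefore gives $\zeta_>^T\zeta'_>=(3/4+o(1))\ell$. Also, $|\zeta'|=O_P(\sqrt\ell)$, while its first $J$ coordinates have norm $O_P(\sqrt{J/n})$. By (16),
$$x(v)^T\zeta'\ge\ell/2.\tag{17}$$

*Step 5: every later fit overfits.* Let $K\ge m$. Since $v\in V_K$, optimality provides a selection $\chi$ at $\hat Q_K$ with $P_n(\chi-\frac12)\langle Z,v\rangle=0$. If $\mathcal E(K)\le1$, then (11), (16) and (17) imply
$$\ell/2\le P(1\{Y\le\hat Q_K\}-1\{Y\le Q\})\langle Z,v\rangle+L\ell\{\mathcal E(K)^{1/2}+\ell\}^{1/2}.\tag{18}$$
The first term on the right is at most $L\sqrt{\ell\,\mathcal E(K)}$. Hence $\mathcal E(K)\ge\ell/L$.

For the slope, suppose that $r=\|\hat\gamma_K-\gamma\|\le1/100$. We have $\|Z\|\le10$, and $\hat a_K$ is a sample median of $Y-\langle Z,\hat\gamma_K\rangle$. Therefore
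$$\sup|\hat Q_K-Q|\le20r+L/\sqrt n\le1/2$$
on the support of $Z$. By property 1, the first term on the right of (18) equals $\langle\hat\gamma_K-\gamma,\Gamma v\rangle/4$, which is at most $Lr\ell$. So (18) gives $1/2\le L\{r+(r+n^{-1/2}+\ell)^{1/2}\}$, and thus $r\ge1/L$.

These bounds hold simultaneously for all $K\ge m$. Step 2 covers $K<m$, which completes the proof. $\square$
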